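# Limits of Parameterless Approximate Message Passing: Exact Local Regret under $\ell_p$ Loss, $0<p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate message passing (AMP) with soft thresholding can tune its own thresholds when the goal is a small mean square error. We determine how far this extends to the error $\|\hat x-x_o\|_p^p/N$ with $0<p<2$. We consider Gaussian matrices, positive Gaussian noise, a fixed number of iterations, and signals whose empirical distribution is near a given sparse law with finite moments of all orders. Outside a countable set of undersampling ratios, we prove that the local minimax regret of tuning is asymptotic to an explicit constant times $(\sigma_B^2/\log N)^p$. No tuning rule can therefore reach the polynomial accuracy available for squared error. Here $\sigma_B$ is the effective noise level of the Bayes-optimal estimator, rather than that of AMP. The rule that matches the lower bound uses the given law and exponential time. In the same setting we find the exact constants for estimating the $\ell_p$ error of AMP and the $\ell_p$ norm of the signal.

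## 1 Introduction

### 1.1 Motivation

In compressed sensing one observes $y=Ax_o+w$, where $x_o\in\mathbb R^N$ is sparse or nearly so, $A\in\mathbb R^{n\times N}$ is known, and $w$ is noise. Starting from $x^0=0$ and $z^0=y$, AMP [4] computes

$$
x^{t+1}=\eta(x^t+A^*z^t;\tau_t),\qquad z^{t+1}=y-Ax^{t+1}+\frac{\|x^{t+1}\|_0}{n}\,z^t, \tag{1}
$$

where $\eta(u;\tau)=\operatorname{sign}(u)(|u|-\tau)_+$ acts on each entry.

Mousavi, Maleki and Baraniuk [1] proposed to choose the thresholds $\tau_t$ from the data. Their method rests on three facts:

- (i) The risk of soft thresholding has a single minimum in $\tau$.
- (ii) The thresholds can be optimized one iteration at a time.
- (iii) Stein's unbiased risk estimate (SURE) is accurate. For denoising with bounded thresholds, they obtain excess risk $O(N^{-1/2+\epsilon})$.

Consistency of the resulting scheme for AMP was established in [2].

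These results concern the mean square error (MSE). State evolution predicts other losses equally well, and the $\ell_1$ error is a standard criterion in sparse recovery. It is natural to ask whether the guarantees extend to such losses.

We show that (i) and (ii) extend to $\ell_p$ loss for every $0<p<2$, but (iii) does not, and nothing can replace it. In the setting of Section 4.1, the best achievable excess error over the best thresholds is

$$
(1+o(1))\,\frac{2\beta_p^2\,\zeta^2\,\phi(\tau_*/\sigma_*)^2}{p\,V}\left(\frac{\sigma_B^2}{\log N}\right)^{p}. \tag{2}
$$

Here $\beta_p$ is Bernstein's constant and $\zeta$ is the mass of the signal law at zero. The numbers $\sigma_*,\tau_*,V$ come from the state evolution of AMP. Finally, $\sigma_B^2=\sigma_w^2+\mathsf M/\delta$, where $\sigma_w^2$ is the noise variance, $\delta=\lim n/N$, and $\mathsf M$ is the limiting minimum MSE over all estimators. The lower bound covers every rule with access to $(A,y)$, whatever its running time.

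### 1.2 Implications for risk and norm estimation

The same analysis rules out an analogue of SURE with polynomial accuracy. In the same local sense, the $\ell_p$ error of AMP can be estimated only to order $(\log N)^{-p/2}$, and we find the constant.

An infinite last threshold turns this error into $\|x_o\|_p^p/N$. The local minimax absolute error for this functional is asymptotic to $\beta_p\zeta(\sigma_B^2/\log N)^{p/2}$.

### 1.3 Related work

Earlier work falls into three groups.

(i) *Tuning.* Threshold selection by SURE is due to Donoho and Johnstone [6], and unimodality of the squared-error risk is from [3]. Wang, Weng and Maleki [7] tune a first stage for MSE and threshold its output for another purpose, as our rule does. Chen et al. [8] use band-limited kernels to tune selection rules at nearly parametric rates. Their objective is smooth in the unknown means, while ours is not.

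(ii) *Nonsmooth functionals.* Lepski, Nemirovski and Spokoiny [9] and Cai and Low [10] connect the estimation of norms to best approximation, and we use their duality argument. For the $\ell_1$ norm of normal means, [10] gives the exact constant when the means are bounded, and only the order when they are unbounded. Butucea and Tsybakov [11] obtain exact deconvolution constants when bias dominates, as it does here. In regression, Cai and Guo [12] find rates for estimating $\ell_p$ losses under strong sparsity. The preprint [13] gives a Bernstein-type constant for the average absolute value of bounded coefficients, with squared error of order $(\log\log N/\log N)^2$. Fan et al. [14] determine the sample complexity of learning the coefficient distribution.

(iii) *Bayes-optimal inference.* The value of $\mathsf M$ was established in [15, 16]. We use it through Theorem 4.2.

To our knowledge, no earlier work bounds the regret of tuning under these losses, or shows that $\mathsf M$ governs a deconvolution constant in the linear model. The latter is our main technical contribution (Theorem 4.4 and Lemma 4.6).

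### 1.4 Notation

$Z$ is standard normal with density $\phi$, and $\phi_\sigma$ is the density of $\sigma Z$. The empirical distribution of the entries of $x$ is $P_x$, and $W_2$ is the quadratic Wasserstein distance. We write $\mathcal Fg(\omega)=\int e^{i\omega x}g(x)\,dx$. The *spectrum* of $g$ is the support of $\mathcal Fg$ as a distribution. Positive constants $c,C$ may change from line to line and never depend on $N$.

## 2 Our approach

### 2.1 Intuitive explanation

As a function of one signal entry $x$, the $\ell_p$ risk of soft thresholding has a singularity proportional to $|x|^p$. So does its derivative in $\tau$. A sparse signal puts a positive fraction of its entries at this singularity.

Gaussian noise of level $s$ hides the frequencies of $P_{x_o}$ above $\Omega=\sqrt{\log N}/s$. The derivative of the risk is therefore uncertain by order $\Omega^{-p}$, and the regret is of order $\Omega^{-2p}$.

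The main question is which $s$ applies in the linear model. To observe a few entries, one can subtract the best estimate of all the others, which leaves noise of level $\sigma_B$. The harder task is to show that no use of all the measurements does better.

### 2.2 Tuning scheme

Our rule chooses all thresholds but the last by minimizing the residual norm. It then estimates the low frequencies of $P_{x_o}$ from a small block of entries. The last threshold is a zero of a band-limited estimate of the derivative of the risk.

### 2.3 Roadmap

Section 3 treats the scalar denoising problem. Section 4 states the results for AMP. Section 5 contains the proofs, and Section 6 lists open problems.

## 3 Parameter tuning for denoising under $\ell_p$ loss

### 3.1 The ideal risk

For $0<q\le2$ and a law $P$ with finite second moment, define

$$
r_q(x;\sigma,\tau)=\mathbb E|\eta(x+\sigma Z;\tau)-x|^q,\qquad R_q(\sigma,\tau;P)=\int r_q\,dP,
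$$

and let $\underline R_q(\sigma;P)=\inf_\tau R_q(\sigma,\tau;P)$.

**Lemma 3.1.** Let $\sigma>0$, and let $X\sim P$ be independent of $Z$ and not identically zero.

1. $R_q$ is Hölder continuous with exponent $\min(q,1)$ in $(\sigma,\tau,P)$, with the metric $W_2$ for $P$. This is uniform over all $\tau$ when $\sigma$ and $\mathbb EX^2$ are bounded. The first two $\tau$-derivatives are jointly continuous, and the first is locally Lipschitz in $\sigma$, uniformly in $P$.
2. $\partial_\tau R_q$ has exactly one zero, which lies in $(0,\infty)$. It is negative before this zero and positive after it. At the zero,
$$
\partial_\tau^2R_q=q\sigma^{-2}\,\mathbb E\big[|\eta(X+\sigma Z;\tau)-X|^q;\ |X+\sigma Z|>\tau\big]>0 .
$$
3. $\underline R_q$ is strictly increasing in $\sigma$.
4. Suppose $(\sigma,\tau,P)$ tends to a point at which $\partial_\tau R_q=0$ and $\partial_\tau^2R_q=H$. Then $R_q-\underline R_q=(1+o(1))(\partial_\tau R_q)^2/(2H)$.

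See Section 5.1 for the proof.

### 3.2 Band-limited approximation of the risk

From now on, fix $0<p<2$. Fix also a law $P_0$ with finite moments of all orders and $\zeta=P_0(\{0\})\in(0,1)$.

We say that $g$ has *cusp coefficient* $a$ if $g=a|x|^p+g_0$, where $g_0'$ is Lipschitz.

**Lemma 3.2.** As functions of $x$, both $r_p$ and $\partial_\tau r_p$ are bounded. Their cusp coefficients are $\mathbb P(|\sigma Z|\le\tau)$ and $2\phi_\sigma(\tau)$, respectively. The bounds and Lipschitz constants are uniform for $(\sigma,\tau)$ in compact subsets of $(0,\infty)\times[0,\infty)$.

Bernstein's constant is

$$
\beta_p=\inf\big\{\big\||x|^p-g\big\|_\infty:\ g\text{ has spectrum in }[-1,1]\big\}.
$$

For example, $\beta_1=0.28016\ldots$; see [10]. Call a real Schwartz function $h$ *admissible* if $\|h\|_1=1$ and $\mathcal Fh$ vanishes on $[-1,1]$. Put $\beta(h)=\int|u|^ph(u)\,du$.

**Lemma 3.3.** We have $0<\beta_p<\infty$ and $\beta_p=\sup\beta(h)$ over admissible $h$. Let $g$ have cusp coefficient $a$. The following hold uniformly when $|a|$ and the Lipschitz constant of $g_0'$ are bounded.

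1. For admissible $h$ and $X\sim P_0$, as $\Omega\to\infty$,
$$
\mathbb E\int g(X+u/\Omega)h(u)\,du=a\zeta\beta(h)\Omega^{-p}+o(\Omega^{-p}).
$$
2. For every $\varepsilon>0$ there are $\rho>0$ and linear maps $g\mapsto g_\Omega$ with the following properties for large $\Omega$. The spectrum of $g_\Omega$ is in $[-\Omega,\Omega]$, and $\|g_\Omega\|_\infty\le C(\|g\|_\infty+|a|)$. Whenever $W_2(P,P_0)\le\rho$,
$$
\int|g-g_\Omega|\,dP\le |a|(\beta_p\zeta+\varepsilon)\Omega^{-p}+C\Omega^{-2}.
$$

See Sections 5.2 and 5.3 for the proofs.

## 4 Optimal tuning of AMP

### 4.1 Formal setting

Fix $\delta>0$, $\sigma_w>0$ and an integer $T\ge0$, and let $n=\lceil\delta N\rceil$. The entries of $A$ are iid $N(0,1/n)$, and $w\sim N(0,\sigma_w^2I)$ is independent of $A$. A *measurement* is one row of $A$ together with its entry of $y$. The signal is deterministic and belongs to

$$
\mathcal X(\rho)=\{x\in\mathbb R^N:W_2(P_x,P_0)\le\rho\}.
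$$

For $\boldsymbol\tau=(\tau_0,\dots,\tau_T)\in[0,\infty]^{T+1}$, the loss of AMP is

$$
L(\boldsymbol\tau)=\|x^{T+1}-x_o\|_p^p/N .
$$

For a law $P$, state evolution is the recursion

$$
\sigma_0^2=\sigma_w^2+\frac1\delta\int x^2\,dP,\qquad \sigma_{t+1}^2=\sigma_w^2+\frac1\delta R_2(\sigma_t,\tau_t;P).
$$

It predicts the loss $\mathcal L(\boldsymbol\tau;P)=R_p(\sigma_T,\tau_T;P)$.

**Lemma 4.1.** For each $\rho>0$ there is $c>0$ such that the following holds for large $N$ and every $x_o\in\mathcal X(\rho)$. With probability at least $1-N^{-1}$,

$$
\sup_{\boldsymbol\tau}\Big(\big|\|z^T\|/\sqrt n-\sigma_T(\boldsymbol\tau;P_{x_o})\big|+\big|L(\boldsymbol\tau)-\mathcal L(\boldsymbol\tau;P_{x_o})\big|\Big)\le N^{-c}.
$$

Moreover, $\mathbb E\sup_{\boldsymbol\tau}L(\boldsymbol\tau)^2\le C$.

This is a form of state evolution [5] that is uniform in the signal and the thresholds. See Section 5.4 for the proof.

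By Lemma 3.1(3), minimizing $R_2$ at each step makes $\sigma_T$ as small as possible. Call the resulting value $\sigma_*(P)$. Then

$$
\inf_{\boldsymbol\tau}\mathcal L(\boldsymbol\tau;P)=\underline R_p(\sigma_*(P);P).
$$

Thus only the last optimal threshold depends on $p$. Let $\sigma_*=\sigma_*(P_0)$, and let $\tau_*$ minimize $R_p(\sigma_*,\cdot\,;P_0)$. For $X\sim P_0$, set

$$
V=\mathbb E\big[|\eta(X+\sigma_*Z;\tau_*)-X|^p;\ |X+\sigma_*Z|>\tau_*\big].
$$

We need one result on Bayes-optimal inference.

**Theorem 4.2** (Barbier et al. [15], Theorem 2 and Proposition 1). Let $X\sim P_0^{\otimes N}$ be observed through $(\alpha+o(1))N$ independent linear measurements, with rows $N(0,I/N)$ and Gaussian noise of variance $\delta\sigma_w^2$. Let $X'$ be a sample from the posterior. There are a set $\mathcal D\subset(0,\infty)$ with countable complement and a continuous function $\mathsf M$ on $\mathcal D$ such that, for $\alpha\in\mathcal D$,

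$$
|\langle X,X'\rangle|/N\to\mathbb EX_1^2-\mathsf M(\alpha)\quad\text{in probability.}
$$

The number $\mathsf M(\alpha)$ is the limiting minimum MSE per entry. It is positive, since an entry is still observed in noise when all the others are known.

**We assume throughout that $\delta\in\mathcal D$.** For each value of $\delta\sigma_w^2$, this excludes countably many $\delta$. Write

$$
\mathsf M=\mathsf M(\delta),\qquad \sigma_B^2=\sigma_w^2+\mathsf M/\delta .
$$

**Lemma 4.3.**

1. For each $D<\mathsf M$ there is $c>0$ with the following property. Let $(1-c)N\le N'\le N$, and observe $X\sim P_0^{\otimes N'}$ through $n$ measurements. Any list of at most $e^{cN}$ vectors computed from them contains a vector within $\sqrt{DN}$ of $X$ with probability $o(1)$.
2. For each $D>\mathsf M$ there are $\rho>0$, $\alpha'<\delta$, and an estimator $\hat x$ using at most $\alpha'N$ measurements, such that $\mathbb P(\|\hat x-x\|^2\le DN)\to1$ uniformly over $x\in\mathcal X(2\rho)$.

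See Section 5.5 for the proof.

### 4.2 What the measurements reveal about the signal distribution

Fix an admissible $h$, a number $0<s<\sigma_B$, and a small $\kappa>0$. Put $\Omega=\sqrt{\log N}/s$. Let $h_\pm$ be the positive and negative parts of $h$, so that $2h_\pm$ are probability densities.

Define $\nu_\pm$ as the following mixtures. With probability $N^{-3\kappa}$, draw uniformly from $[-3N^\kappa,3N^\kappa]$. Otherwise draw $u/\Omega$, where $u$ has density $2h_\pm$. Set $P_\pm=P_0*\nu_\pm$.

**Theorem 4.4.** If $\kappa$ is small enough, the laws of $(A,y)$ under $x_o\sim P_+^{\otimes N}$ and under $x_o\sim P_-^{\otimes N}$ have total variation distance $o(1)$.

Adding up the effects of changing one entry at a time would lose a factor of two in $\Omega^2$. The next inequality avoids this loss. Its telescoping step is modeled on the pinning argument of Montanari [17].

**Lemma 4.5.** Let $(U_i,V_i)_{i\ge1}$ be iid given $X$, with $U_i$ real and square integrable and $\mathbb E[U_i\mid X]=0$. Put

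$$
I_j=\mathbb E\Big(\mathbb E\Big[\sum_{i\le j}U_i\,\Big|\,V_1,\dots,V_j\Big]\Big)^2,\qquad J_j=\mathbb E\big(\mathbb E[U_1\mid V_1,\dots,V_j]\big)^2 .
$$

Then $I_m\le6mJ_{2m}$ for every $m\ge1$.

The frequency cutoff in Theorem 4.4 is sharp.

**Lemma 4.6.** For every $\varepsilon>0$ there are $\rho,c,C>0$ and randomized statistics $\Omega>0$ and $\tilde f\in L^1(\mathbb R)$ such that, uniformly over $x_o\in\mathcal X(\rho)$:

1. $C^{-1}\le\Omega^2/\log N\le C$ always, and $\Omega^2\ge\log N/(\sigma_B^2+\varepsilon)$ with probability tending to one.
2. With probability at least $1-N^{-c}$, every bounded $g$ with spectrum in $[-\Omega,\Omega]$ satisfies
$$
\Big|\int g\tilde f-\int g\,dP_{x_o}\Big|\le N^{-c}\|g\|_\infty .
$$

See Sections 5.6–5.8 for the proofs.

### 4.3 The limits of tuning and of risk estimation

A *rule* is any randomized function of $(A,y)$. It may depend on all the fixed parameters, including $P_0$. This includes rules that choose each threshold from the earlier iterates. Below, $\lim^*$ stands for either $\liminf$ or $\limsup$.

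**Theorem 4.7.** Under the assumptions of Sections 3.2 and 4.1,

$$
\lim_{\rho\downarrow0}\ \mathop{\lim{}^*}_{N\to\infty}\ (\log N)^p\,\inf_{\hat{\boldsymbol\tau}}\sup_{x_o\in\mathcal X(\rho)}\mathbb E\Big[L(\hat{\boldsymbol\tau})-\inf_{\boldsymbol\tau}L(\boldsymbol\tau)\Big]=\frac{2\beta_p^2\zeta^2\phi(\tau_*/\sigma_*)^2}{pV}\,\sigma_B^{2p}.
$$

**Theorem 4.8.** Under the same assumptions, fix $\boldsymbol\tau$ with $\tau_T\in(0,\infty]$, and let $\sigma_T=\sigma_T(\boldsymbol\tau;P_0)$. Then

$$
\lim_{\rho\downarrow0}\ \mathop{\lim{}^*}_{N\to\infty}\ (\log N)^{p/2}\,\inf_{\hat L}\sup_{x_o\in\mathcal X(\rho)}\mathbb E|\hat L-L(\boldsymbol\tau)|=\beta_p\,\zeta\,\mathbb P(|\sigma_TZ|\le\tau_T)\,\sigma_B^p .
$$

See Section 5.9 for the proofs. Both lower bounds hold for every fixed $\rho>0$.

**Remark.** Squared error behaves differently. By Lemma 4.1 with $T+1$ in place of $T$, minimizing $\|z^{T+1}\|$ gives polynomially small regret for the MSE.

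**Remark.** The exact constant is attained with the pilot estimator of Lemma 4.3(2), which uses $P_0$ and an exponential search. With the pilot set to zero, the same proof gives the upper bounds with $\sigma_w^2+\delta^{-1}\int x^2dP_0$ in place of $\sigma_B^2$. That rule needs only crude bounds on $\sigma_w$, $\|x_o\|^2/N$ and $\tau_*$.

**Remark.** The obstruction persists for exactly sparse signals. Fix $0<\lambda<1$ and replace $\nu_\pm$ by its mixture with a point mass at zero, with weight $\lambda$ on $\nu_\pm$. The signals then have a fraction at least $(1-\lambda)\zeta-o(1)$ of exact zeros. The same proof gives $\lambda^2$ times the lower bound of Theorem 4.7.

## 5 Proofs of the main results

### 5.1 Proof of Lemma 3.1

Write $\ell(u)=|u|^q$. The error $\eta(x+v;\tau)-x$ is the point of $[v-\tau,v+\tau]$ nearest to $-x$. It is 1-Lipschitz in each of $x,v,\tau$, and its absolute value is at most $|x|+|v|$. This gives the Hölder bound, using Cauchy–Schwarz when $q>1$.

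On $\{X+\sigma Z>\tau\}$ the error equals $-u$, where $u=\tau-\sigma Z<X$. The other active case is symmetric. Hence

$$
\partial_\tau R_q=\int\ell'(u)\phi_\sigma(\tau-u)\bar P(u)\,du,\qquad \bar P(u)=\mathbb P(X>u)+\mathbb P(-X>u). \tag{3}
$$

Since $\bar P\le2$, dominated convergence gives the rest of part 1.

Divide (3) by $\phi_\sigma(\tau)$ to obtain

$$
\int\ell'(u)\,e^{(\tau u-u^2/2)/\sigma^2}\,\bar P(u)\,du .
$$

This is strictly increasing in $\tau$, because $u\ell'(u)=q|u|^q$. It is negative at $\tau=0$, because $\bar P(u)\le1\le\bar P(-u)$ for $u>0$, and the first inequality is strict for large $u$. It tends to infinity, because $\bar P>0$ just to the right of zero. At its zero,

$$
\partial_\tau^2R_q=q\sigma^{-2}\int|u|^q\phi_\sigma(\tau-u)\bar P(u)\,du,
$$

which is the formula in part 2.

For part 3, take $\tau=\lambda\sigma$ with $\lambda$ fixed. The error is the point of $[\sigma(Z-\lambda),\sigma(Z+\lambda)]$ nearest to $-X$. Its absolute value is nondecreasing in $\sigma$, whether or not this interval contains zero. It is strictly increasing when $Z$ is large enough. Choose $\lambda$ optimal for the larger of two noise levels to get part 3.

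For part 4, note that the minimizer converges by parts 1 and 2. Taylor expansion of $R_q$ and $\partial_\tau R_q$ about the minimizer gives the claim. ∎

### 5.2 Proof of Lemma 3.2

Let $\ell(x)=|x|^p$. Boundedness follows from $r_p\le\mathbb E(\sigma|Z|+\tau)^p$ and from (3).

Both functions have $x$-derivative $\ell'(x)Q(x)$. For $r_p$ we have $Q(x)=\mathbb P(|x+\sigma Z|\le\tau)$. For $\partial_\tau r_p$ we have $Q(x)=\phi_\sigma(\tau-x)+\phi_\sigma(\tau+x)$.

In both cases $Q$ is even and smooth, with

$$
|Q(x)-Q(0)|\le C\min(x^2,1),\qquad |Q'(x)|\le C\min(|x|,|x|^{-1}).
$$

Take $a=Q(0)$. Then $g_0'=\ell'(Q-Q(0))$ is continuous. Its derivative $\ell''(Q-Q(0))+\ell'Q'$ is bounded because $0<p<2$. ∎

### 5.3 Proof of Lemma 3.3

Let $\mu$ be a signed measure with finite moments of all orders that annihilates affine functions. Taylor's formula gives two facts:

- (a) $\int g_0(x+u/\Omega)\,\mu(du)=O(\Omega^{-2})$, uniformly in $x$.
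- (b) $\int|v+u|^p\mu(du)$ is bounded in $v$ and vanishes at infinity. Indeed, expanding on $|u|\le|v|/2$ gives $O(|v|^{p-2})$, and the remaining tail is negligible.

Apply these with $\mu=h\,du$. The left side in part 1 equals

$$
a\Omega^{-p}\,\mathbb E\int|\Omega X+u|^ph(u)\,du+O(\Omega^{-2}).
$$

By dominated convergence, only $X=0$ contributes to the limit. This proves part 1.

Let $K$ be an even Schwartz function such that $\mathcal FK$ is supported in $[-1,1]$ and equals one near zero. By (b), the function $B_1=|x|^p-|x|^p*K$ is bounded and vanishes at infinity. In particular, $\beta_p<\infty$.

Consider real Schwartz functions whose transforms vanish near $[-1,1]$, with the $L^1$ norm. On this space the functional $h\mapsto\beta(h)$ has norm at most $\beta_p$. By Hahn–Banach, it is represented by some $B_0\in L^\infty$ of the same norm. Then $|x|^p-B_0$ has spectrum in $[-1,1]$. So the norm equals $\beta_p$, which proves the formula for $\beta_p$. It is positive because $|x|^p$ is not entire.

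For small $\gamma>0$ put $F(x)=(\sin(\gamma x)/(\gamma x))^2$ and $\tilde B=FB_0+(1-F)B_1$. This function vanishes at infinity, and

$$
\|\tilde B\|_\infty\le\beta_p+\|(1-F)B_1\|_\infty\to\beta_p\quad\text{as }\gamma\to0 .
$$

Also, $|x|^p-\tilde B=|x|^p-B_1+F(B_1-B_0)$ has spectrum in $[-1-2\gamma,1+2\gamma]$. Rescaling gives a function $B$ that vanishes at infinity, has norm arbitrarily close to $\beta_p$, and for which $|x|^p-B$ has spectrum in $[-1,1]$.

Define

$$
g_\Omega=g*\big(\Omega K(\Omega\,\cdot)\big)+a\Omega^{-p}(B_1-B)(\Omega\,\cdot).
$$

It has the required spectrum and norm. By (a), $g-g_\Omega=a\Omega^{-p}B(\Omega\,\cdot)+O(\Omega^{-2})$. For every $r>0$,

$$
\int|B(\Omega x)|\,dP\le\|B\|_\infty\big(P_0([-2r,2r])+\rho^2/r^2\big)+\sup_{|v|>\Omega r}|B(v)| .
$$

Choose $r$ small, then $\rho$ small, then $\Omega$ large. ∎

### 5.4 Proof of Lemma 4.1

We use Gaussian conditioning [5] in the form developed by Li and Wei [18]. Write $\approx$ for an error of at most $N^{-c}$ between scalars or arrays of bounded size, and at most $N^{1/2-c}$ between long vectors. Every exceptional event below has probability smaller than any power of $N$.

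**Step I: A finite family of recursions.** Replace $\|x^t\|_0/n$ in (1) by prescribed numbers $b_t\in\{0,1/n,\dots,N/n\}$. Take the thresholds from the grid $\mathcal G=\{j/N:0\le j\le N^2\}$. This gives polynomially many recursions.

All iterates have norm at most $\sqrt N$ times a fixed polynomial in $\|A\|$ and $\|w\|/\sqrt N$. Since $|u|^p\le1+u^2$, this proves the moment bound. We may also assume that all these norms are $O(\sqrt N)$, so thresholds above $N$ act like $N$.

Take any AMP trajectory, keep its coefficients $b_t$, and round its thresholds to $\mathcal G$. The iterates change by $O(N^{-1/2})$, and the change in state evolution is polynomially small. So every trajectory is approximated by a member of the family.

**Step II: Conditioning.** Fix one member. Put $d^t=x^t-x_o$ and $v^t=d^t+A^*z^t$. Apply Gram–Schmidt to $d^0,d^1,\dots$ and to $z^0,z^1,\dots$, adding an arbitrary new direction at any degenerate step. Call the orthonormal vectors $\mathbf e_t,\mathbf f_t$. Let $E_t,F_t$ project onto the spans of those with index at most $t$.

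Reveal in turn $\sqrt n(I-F_{t-1})A\mathbf e_t$ and $\sqrt n(I-E_t)A^*\mathbf f_t$. Given the past and $w$, each is standard Gaussian on a subspace of bounded codimension. Complete them to independent standard Gaussian vectors $\varphi_t,\psi_t$, changing each by at most $\log N$ in norm.

Let $\Phi,\Psi$ have these vectors as columns. Let $\mathbf a_t,\mathbf c_t$ be the coordinates of $d^t/\sqrt n$ and $z^t/\sqrt n$ in the two bases. Splitting $A\mathbf e_j$ and $A^*\mathbf f_j$ along the projections gives

$$
Ad^t\approx\Phi\mathbf a_t+\sum_{j<t}\mathbf f_j\frac{\langle\psi_j,d^t\rangle}{\sqrt n},\qquad A^*z^t\approx\Psi\mathbf c_t+\sum_{j\le t}\mathbf e_j\frac{\langle\varphi_j,z^t\rangle}{\sqrt n}. \tag{4}
$$

**Step III: Concentration.** The Gram matrix of $w/\sigma_w,\varphi_0,\dots,\varphi_T$, divided by $n$, is $\approx I$. Also $\|\Psi\|\le C\sqrt N$.

For deterministic $\mathbf c$ with $\sigma_w/2\le\|\mathbf c\|\le C$ and $\tau\in\mathcal G$, put $Q=\eta(x_o+\Psi\mathbf c;\tau)-x_o$. Put $\Pi(\sigma,\tau)=\mathbb P(|X+\sigma Z|>\tau)$ with $X\sim P_{x_o}$. For $q\in\{p,2\}$,

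$$
\frac{\|Q\|_q^q}N\approx R_q(\|\mathbf c\|,\tau;P_{x_o}),\qquad \frac{\Psi^*Q}N\approx\Pi(\|\mathbf c\|,\tau)\,\mathbf c,\qquad\frac{\|Q+x_o\|_0}N\approx\Pi(\|\mathbf c\|,\tau). \tag{5}
$$

The right sides are the means, the second by Gaussian integration by parts. After truncating the entries of $\Psi$ at $\log N$, the $i$th summand ranges over an interval of length $C(1+|x_{o,i}|)\log^2N$. Hoeffding's inequality then gives (5), simultaneously over $\mathcal G$, over a $1/N$-net of $\mathbf c$, and over the whole family.

These estimates persist when $\Psi\mathbf c$ is replaced by a vector $\approx\Psi\mathbf c$. For the first two this follows from continuity. For the count, all but $N^{1-c}$ entries move by at most $N^{-c}$, and $\Pi$ is Lipschitz.

**Step IV: Induction.** Consider the member that approximates a given trajectory. We claim that $v^t\approx\Psi\mathbf c_t$ and $\|\mathbf c_t\|\approx\sigma_t$.

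Suppose this holds at time $t-1$. By (5), the true coefficient satisfies $b_t\approx\Pi(\sigma_{t-1},\tau_{t-1})/\delta$, and the first sum in (4) is $\approx b_tz^{t-1}$. Hence $z^t\approx w-\Phi\mathbf a_t$. This last relation also holds at $t=0$, where the sum is empty.

It follows that $\|\mathbf c_t\|^2\approx\sigma_w^2+\|d^t\|^2/n\approx\sigma_t^2$. It also follows that the second sum in (4) is $\approx-d^t$. Thus $v^t\approx\Psi\mathbf c_t$. Applying (5) at time $T$ with $q=p$ finishes the proof. ∎

### 5.5 Proof of Lemma 4.3

**Step I: Selecting from a list.** Take a list of at most $e^{cN}$ vectors and $\gamma N$ fresh measurements of $x$. The squared residual of a candidate $v$ is $\sigma_w^2+\|v-x\|^2/n$ times a chi-square variable.

If $c$ is small in terms of $\gamma$ and $\varepsilon$, a union bound puts all these variables within a factor $1\pm\varepsilon$ of their mean, with probability tending to one. So if some candidate has squared error at most $DN$, the candidate with the smallest residual has squared error at most $(D+O(\varepsilon))N$.

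**Step II: Part 1.** In the model of Theorem 4.2, let $\alpha\in\mathcal D$ and $D_1<\mathsf M(\alpha)$. Suppose an estimator has squared error at most $D_1N$ with probability bounded away from zero along a subsequence.

By Jensen's inequality, $k$ independent posterior samples all lie within $\sqrt{D_1N}$ of the estimate with probability bounded away from zero. But their pairwise squared distances are at least $2N(\mathsf M(\alpha)-o(1))$ with probability tending to one. Their mean squared distance to any point is therefore at least $(1-1/k)N(\mathsf M(\alpha)-o(1))$. This is a contradiction for large $k$.

Now choose $\alpha\in\mathcal D$ slightly above $\delta$, with $\mathsf M(\alpha)>D$. Supply extra measurements to bring their number to $\lceil\alpha N'\rceil$, and apply Step I to the list. For small $c$, a successful list yields an estimator of the kind just excluded. Indeed, after rescaling the rows to variance $1/N'$, the noise variance is $\sigma_w^2n/N'\ge\delta\sigma_w^2$, and extra noise cannot help.

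**Step III: Part 2.** Choose $\alpha\in\mathcal D$ and $\alpha'$ with $\alpha<\alpha'<\delta$ and $\mathsf M(\alpha)<D_1<D$.

In the model of Theorem 4.2, draw $k$ posterior samples and list their $2^k$ signed averages. Write $\mathsf q=\mathbb EX_1^2-\mathsf M(\alpha)$. One choice of signs makes every normalized overlap with $X$ tend to $\mathsf q$. The squared error per entry of that average is at most

$$
\mathbb EX_1^2-2\mathsf q+\mathsf q+\mathbb EX_1^2/k+o(1).
$$

This is below $D_1$ for large $k$.

It remains to pass to $x\in\mathcal X(2\rho)$. Use $\lceil\alpha N\rceil$ measurements, rescale $A$ by $\sqrt{n/(\delta N)}=1+O(1/N)$, and permute its columns at random. Matching order statistics couples the resulting signal to $X\sim P_0^{\otimes N}$, independently of $(A,w)$. We obtain $y=AX+w+Ae$, where $\|e\|\le3\rho\sqrt N$ with probability tending to one.

Put $b=\sigma_w\sqrt{2\rho-\rho^2}$ and $\vartheta=-(Ae+\rho w)/b$. With probability tending to one, $\|\vartheta\|^2\le C\rho N$, where $C$ does not depend on $\rho$. If $\xi\sim N(\vartheta,I)$, then

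$$
y+b\xi=AX+(1-\rho)w+b(\xi-\vartheta)
$$

follows the model of Theorem 4.2 exactly, up to a common scale factor.

We do not know $\vartheta$, so we use rejection sampling, as in channel simulation [19]. Draw $\lceil e^{2C\rho N}\rceil$ standard Gaussian vectors $\xi_j$. For the analysis only, accept $\xi_j$ with probability

$$
\min\{1,\ \exp(\langle\vartheta,\xi_j\rangle-\|\vartheta\|^2/2-C\rho N)\}.
$$

Under $N(\vartheta,I)$, the log likelihood ratio is below $C\rho N$ with probability tending to one. So some vector is accepted with probability tending to one, and the first accepted vector has law within $o(1)$ of $N(\vartheta,I)$ in total variation.

Form the list for every $y+b\xi_j$ and take the union. With probability tending to one, it contains a vector within $(\sqrt{D_1}+4\rho)\sqrt N$ of the signal. For small $\rho$, Step I with the remaining measurements completes the proof. ∎

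### 5.6 Proof of Lemma 4.5

The conditional expectations defining $I_j$ form a martingale, because $\mathbb E[U_{j+1}\mid V_1,\dots,V_j]=0$. Hence $I_j$ is nondecreasing. So is $J_j$.

Fix $j\ge2$ and put $g_i=\mathbb E[U_i\mid V_1,\dots,V_j]$. Let $a_1$ be the conditional expectation of $U_1$ with $V_2$ omitted. Let $a_2$ be that of $U_2$ with $V_1$ omitted.

We have $\mathbb E[a_1g_2]=\mathbb E[a_1U_2]=0$, and likewise $\mathbb E[g_1a_2]=0$. Given $X,V_3,\dots,V_j$, the variables $a_1,a_2$ are iid, so $\mathbb E[a_1a_2]\ge0$. Therefore

$$
\mathbb E[g_1g_2]\le\mathbb E[(g_1-a_1)(g_2-a_2)]\le\mathbb E(g_1-a_1)^2=J_j-J_{j-1}.
$$

It follows that $I_j\le jJ_j+j^2(J_j-J_{j-1})$.

Some $j\in(m,2m]$ has $J_j-J_{j-1}\le J_{2m}/m$. For this $j$ we get $I_m\le I_j\le2mJ_{2m}+4mJ_{2m}$. ∎

### 5.7 Proof of Theorem 4.4

Since $s<\sigma_B$, we can choose $0<D<\mathsf M$, an integer $k\ge2$, $\gamma>1$ and a small $\kappa>0$ such that

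$$
\frac{\sigma_w^2+D'/\delta}{\gamma^2}>(1+5\kappa)s^2,\qquad D'=(1-1/k)^2D. \tag{6}
$$

**Step I: Reduction to one block.** Write $x_o=X+e$, where $X$ has iid entries from $P_0$. Split the coordinates into a large but fixed number of nearly equal blocks. Change the law of $e$ from $\nu_-$ to $\nu_+$ one block at a time. It suffices to show that each change costs $o(1)$.

Let $S$ be the current block, $m=|S|$, and $X'=X_{S^c}$. The contributions of $X_S$ and $e_{S^c}$ have the same law under both hypotheses and can be added by simulation. So we need only compare the laws of $(A,\ A_Se_S+A_{S^c}X'+w)$.

Consider an auxiliary experiment with $n$ *clean* measurements $(A',y')$ of $X'$, together with the rows

$$
V_i=(G_i,Y_i),\qquad Y_i=\gamma e_i+\langle G_i,X'\rangle+w_i,\qquad i\le m .
$$

Here the $G_i\sim N(0,I/n)$ and $w_i\sim N(0,\sigma_w^2)$ are fresh.

Draw $A_S$ independently. If $m/N$ is small, then $\|A_S\|\le\gamma$ with probability tending to one. On this event put $\Gamma=A_S/\gamma$ and $\Gamma'=(I-\Gamma\Gamma^*)^{1/2}$. The pair

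$$
A_{S^c}=\Gamma G+\Gamma'A',\qquad y=\Gamma Y+\Gamma'y'
$$

has exactly the required law given $A_S$. It is therefore enough to bound the distance in the auxiliary experiment.

**Step II: Removing heavy balls.** Condition on the clean measurements, and consider the posterior of $X'$. In this proof, a *ball* is an open ball of radius $\sqrt{DN}$. Let $c_0$ be the constant in Lemma 4.3(1), and take $m\le c_0N$.

Repeatedly delete a ball with rational center whose remaining posterior mass exceeds $e^{-c_0N}$. At most $e^{c_0N}$ balls are deleted. By Lemma 4.3(1), the expected deleted mass is $o(1)$. Also delete the set $\|x\|^2>CN$, with $C>\int x^2dP_0$.

Outside an event of probability $o(1)$, the normalized remainder $\mu$ gives every ball mass at most $2e^{-c_0N}$. Fatou's lemma covers the irrational centers. Drawing $X'$ from $\mu$ changes both hypotheses by $o(1)$ in total variation. From now on we fix such a $\mu$.

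**Step III: Fisher information.** Let $f_\pm$ be the density of $\gamma e_i+w_i$ under $\nu_\pm$. For $|\theta|<1$ put

$$
\Delta=\tfrac12(f_+-f_-),\qquad f_\theta=\tfrac12(f_++f_-)+\theta\Delta .
$$

Then $|\Delta|\le f_\theta/(1-|\theta|)$.

Let the rows be generated with $f_\theta$, and put $U_i=(\Delta/f_\theta)(Y_i-\langle G_i,X'\rangle)$. The score of $V_1,\dots,V_m$ is $\mathbb E[\sum_iU_i\mid V_1,\dots,V_m]$. By Lemma 4.5, the distance between the two hypotheses is at most

$$
\frac12\int_{-1}^1\sqrt{6mJ_{2m}(\theta)}\,d\theta. \tag{7}
$$

Let $\nu$ be the posterior of $X'$ given $V_2,\dots,V_{2m}$. It is independent of $G_1$. Let $\lambda$ be the image of $\nu$ under $x\mapsto\langle G_1,x\rangle$. Bayes' formula gives

$$
J_{2m}=\mathbb E\int\frac{(\Delta*\lambda)^2}{f_\theta*\lambda}. \tag{8}
$$

**Step IV: Two samples from $\nu$ are far apart.** Let $\Lambda$ be the supremum of the $\nu$-mass of a ball. Let $\pi_G$ be the density of $(Y_2,\dots,Y_{2m})$ given their vectors $G_i$. Since $f_\theta$ is bounded, $\Lambda\le C^me^{-c_0N}/\pi_G(Y)$.

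Cauchy–Schwarz with the weight $\prod_i(1+y_i^2)$ gives $\mathbb E\int\pi_G^{1/2}\le C^m$. Here we use that the rows are independent given $X'$ and have bounded second moments. The constant $C$ does not depend on $m/N$. Since $\Lambda\le\Lambda^{1/2}$,

$$
\mathbb E\Lambda\le C^me^{-c_0N/2}\le e^{-c_0N/4}
$$

when $m/N$ is small enough.

Call $x,x'$ *close* if $\|x-x'\|^2<2D'N$. Let $\Theta$ be the probability that two independent samples from $\nu$ are close. Draw two groups of $k$ samples. Two applications of Jensen's inequality show that all $k^2$ cross pairs are close with probability at least $\Theta^{k^2}$.

The mean squared distance across the groups is at least the sum of their empirical variances. So on this event, one group has empirical variance below $D'N$. Some member of that group is then within $\frac k{k-1}\sqrt{D'N}=\sqrt{DN}$ of the mean of the other $k-1$ members. This has probability at most $2k\Lambda$. Consequently,

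$$
\mathbb E\Theta\le(2k\,\mathbb E\Lambda)^{1/k^2}\le e^{-cN}.
$$

Averaging over $G_1$ now gives

$$
\mathbb E|\mathcal F\lambda(\omega)|^2=\mathbb E\iint e^{-\omega^2\|x-x'\|^2/(2n)}\,\nu(dx)\nu(dx')\le e^{-\omega^2D'N/n}+e^{-cN}.
$$

**Step V: Conclusion.** We have

$$
\mathcal F\Delta(\omega)=(1-N^{-3\kappa})\,\mathcal Fh(\gamma\omega/\Omega)\,e^{-\sigma_w^2\omega^2/2}.
$$

This vanishes for $|\omega|\le\Omega/\gamma$, and $|\mathcal Fh|\le1$. By Plancherel's identity and (6),

$$
\mathbb E\|\Delta*\lambda\|_2^2\le CN^{-1-5\kappa}.
$$

The uniform component of $\nu_\pm$ gives $f_\theta\ge cN^{-4\kappa}$ on $[-2N^\kappa,2N^\kappa]$. If $\lambda([-N^\kappa,N^\kappa])\ge1/2$, then $f_\theta*\lambda\ge cN^{-4\kappa}$ on $[-N^\kappa,N^\kappa]$. This part of (8) is at most $CN^{-1-\kappa}$.

In all other cases, bound the integrand by $(|\Delta|*\lambda)/(1-|\theta|)$. Every moment of $|\Delta|$ and of $\langle G_1,X'\rangle$ is bounded. By Markov's inequality, these cases contribute at most $CN^{-2}/(1-|\theta|)$.

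Thus $mJ_{2m}\le CN^{-\kappa}/(1-|\theta|)$, and (7) tends to zero. ∎

### 5.8 Proof of Lemma 4.6

**Step I: Isolating a block.** We use a rotation similar to that in [20]. Choose a uniformly random set $S$ of $m=\lceil N/\log N\rceil$ coordinates. Rotate the measurements, using only $A_S$, so that $A_S$ consists of an invertible $m\times m$ matrix $R$ above zeros. The rotated $(A_{S^c},w)$ has its original law and is independent of $A_S$.

Let $x'$ be $x_o$ with its entries in $S$ set to zero. Then $x'\in\mathcal X(2\rho)$ with probability tending to one. The rows after the first $3m$ are measurements of $x'$, once their $S$-columns are filled with fresh Gaussians.

Apply Lemma 4.3(2) to these rows, with $D$ slightly above $\mathsf M$. Set the entries of the estimate in $S$ to zero, and project it onto a centered ball of radius $C\sqrt N$ containing $\mathcal X(\rho)$. Neither operation increases the error. Call the result $\hat x$, and put

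$$
s^2=\sigma_w^2+\|x'-\hat x\|^2/n\in[\sigma_w^2,C].
$$

With probability tending to one, $s^2\le\sigma_w^2+D/\delta$.

Given $(S,A_S,\hat x)$, the first $3m$ residuals of $\hat x$ are $(Rx_{o,S}+\xi_1,\ \xi_2,\ \xi_3)$, where the $\xi_j$ are independent $N(0,s^2I_m)$.

Fix $\gamma>1$ close to one. Except with exponentially small probability, $(R^*R)^{-1}\preceq\gamma I$. On this event,

$$
u=R^{-1}(Rx_{o,S}+\xi_1)+\big(\gamma I-(R^*R)^{-1}\big)^{1/2}\xi_2\ \sim\ N(x_{o,S},\gamma s^2I).
$$

Off this event set $u=0$. Let $\hat s^2$ be $\|\xi_3\|^2/m$ projected onto $[\sigma_w^2,C]$, and set $\Omega^2=\log N/(\gamma^4\hat s^2)$. This proves part 1.

**Step II: Deconvolution.** Let $\chi$ be smooth and even, equal to one near $[-1,1]$, and supported in $[-\gamma,\gamma]$. Let $\varphi,\varphi_S,\varphi_u$ be the empirical characteristic functions of $x_o$, $x_{o,S}$ and $u$. Define

$$
\mathcal F\tilde f(\omega)=\chi(\omega/\Omega)\,e^{\gamma\hat s^2\omega^2/2}\,\varphi_u(\omega).
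$$

On the support of $\chi(\cdot/\Omega)$, the exponential is at most $N^{1/(2\gamma)}$.

The quantities $\varphi_S-\varphi$ and $\varphi_u-e^{-\gamma s^2\omega^2/2}\varphi_S$, their first derivatives, and $\hat s^2-s^2$ all have mean square $O(1/m)$, uniformly in $\omega$. Integrate over $|\omega|\le C\sqrt{\log N}$ and apply Markov's inequality. For every small $c'>0$, with probability at least $1-N^{-c'}$,

$$
\|\mathcal F\tilde f-\chi(\cdot/\Omega)\varphi\|_{H^1}\le(\log N)^CN^{1/(2\gamma)-1/2+c'},
$$

where $H^1$ is the Sobolev norm. For $c'$ small enough, the right side is at most $N^{-c}$.

Cauchy–Schwarz with the weight $1+x^2$ gives $\|f\|_1\le\|\mathcal Ff\|_{H^1}$. Finally, convolution with $\mathcal F^{-1}\chi(\cdot/\Omega)$ fixes every bounded function with spectrum in $[-\Omega,\Omega]$. This proves part 2. ∎

### 5.9 Proofs of Theorems 4.7 and 4.8

Put $a_*=2\phi_{\sigma_*}(\tau_*)$ and $H=pV/\sigma_*^2$. The constant in Theorem 4.7 equals $(a_*\beta_p\zeta)^2\sigma_B^{2p}/(2H)$.

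**Step I: The two hypotheses.** Take $P_\pm$ from Theorem 4.4, with $\beta(h)>0$. These laws converge to $P_0$ in $W_2$ and have bounded third moments. Theorem 1 of [21] therefore gives $\mathbb EW_2(P_{x_o},P_\pm)^2\le CN^{-1/3}$ for $x_o\sim P_\pm^{\otimes N}$.

By Lemmas 3.1 and 4.1, with probability tending to one,

$$
x_o\in\mathcal X(\rho),\qquad\sup_{\boldsymbol\tau}|L(\boldsymbol\tau)-\mathcal L(\boldsymbol\tau;P_\pm)|\le N^{-c}. \tag{9}
$$

For any $g$ of polynomial growth and $X\sim P_0$,

$$
\int g\,d(P_+-P_-)=2(1-N^{-3\kappa})\,\mathbb E\int g(X+u/\Omega)h(u)\,du. \tag{10}
$$

In particular, $P_+$ and $P_-$ have the same second moment.

We have $\partial_xr_2=2x\,\mathbb P(|x+\sigma Z|\le\tau)$. Hence $|\partial_x^2r_2|\le C(1+|x|)$ for all $\tau$ and all $\sigma\ge\sigma_w$. Taylor expansion in (10) and induction on $t$ show that $\sigma^\pm=\sigma_T(\boldsymbol\tau;P_\pm)$ satisfy

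$$
\sup_{\boldsymbol\tau}|\sigma^+-\sigma^-|=O(\Omega^{-2}). \tag{11}
$$

We use the usual two-point argument. Suppose the nonnegative predicted costs of every decision satisfy $F_++F_-\ge2\Gamma_N$, where $\Gamma_N$ is of order a negative power of $\log N$. Truncate both costs at $2\Gamma_N$. Theorem 4.4 and (9) then show that the minimax expected cost on $\mathcal X(\rho)$ is at least $(1-o(1))\Gamma_N$.

**Step II: Lower bounds.** For Theorem 4.7, let

$$
F_\pm(\boldsymbol\tau)=\mathcal L(\boldsymbol\tau;P_\pm)-\inf\mathcal L(\cdot\,;P_\pm).
$$

It suffices to consider sequences of thresholds along which $F_++F_-\to0$. Lemma 3.1 then forces $\sigma^\pm\to\sigma_*$ and $\tau_T\to\tau_*$.

Put $D_\pm=\partial_\tau R_p(\sigma^\pm,\tau_T;P_\pm)$. By parts 3 and 4 of Lemma 3.1,

$$
F_\pm\ge R_p(\sigma^\pm,\tau_T;P_\pm)-\underline R_p(\sigma^\pm;P_\pm)=(1+o(1))\frac{D_\pm^2}{2H}.
$$

Lemmas 3.2 and 3.3(1), together with (10) and (11), give

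$$
D_+-D_-=(2+o(1))\,a_*\zeta\beta(h)\Omega^{-p}.
$$

Since $D_+^2+D_-^2\ge(D_+-D_-)^2/2$, we may take

$$
\Gamma_N=(1-o(1))\frac{(a_*\zeta\beta(h))^2}{2H}\,\Omega^{-2p}.
$$

For Theorem 4.8, put $a=\mathbb P(|\sigma_TZ|\le\tau_T)$. The same lemmas give

$$
\mathcal L(\boldsymbol\tau;P_+)-\mathcal L(\boldsymbol\tau;P_-)=(2+o(1))\,a\zeta\beta(h)\Omega^{-p}.
$$

The error caused by (11) is $O(\Omega^{-2\min(p,1)})=o(\Omega^{-p})$. When $\tau_T=\infty$, use $r_p=|x|^p$ directly. Apply the two-point argument to $F_\pm=|\hat L-\mathcal L(\boldsymbol\tau;P_\pm)|$.

Letting $s\uparrow\sigma_B$ and $\beta(h)\uparrow\beta_p$ proves both lower bounds.

**Step III: Upper bound in Theorem 4.7.** Fix $\varepsilon>0$, take $\rho$ small, and write $P=P_{x_o}$. Work on the events of Lemma 4.1 and Lemma 4.6(2). By the moment bound in Lemma 4.1, their complements contribute a polynomially small amount to the expected regret.

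Choose $\hat\tau_0,\dots,\hat\tau_{T-1}\in\mathcal G$ to minimize $\|z^T\|$. This residual criterion is also used in [18]. Let $\sigma$ be the resulting value of $\sigma_T$ for $P$, and put $\hat\sigma=\|z^T\|/\sqrt n$. Both are within $O(N^{-c})$ of $\sigma_*(P)$.

For $0\le\tau\le2\tau_*$ define the continuous function

$$
\hat D(\tau)=\int\big(\partial_\tau r_p(\cdot\,;\hat\sigma,\tau)\big)_\Omega\,\tilde f .
$$

For large $N$, Lemmas 3.2, 3.3(2) and 4.6 give

$$
|\hat D(\tau)-\partial_\tau R_p(\sigma,\tau;P)|\le2\phi_\sigma(\tau)(\beta_p\zeta+2\varepsilon)\Omega^{-p} \tag{12}
$$

throughout this interval.

By Lemma 3.1, $\hat D(0)<0<\hat D(2\tau_*)$. Let $\hat\tau_T$ be the smallest zero of $\hat D$, or zero if there is none. By (12), $(\sigma,\hat\tau_T,P)$ is arbitrarily close to $(\sigma_*,\tau_*,P_0)$ when $\rho$ is small and $N$ is large. Lemmas 3.1(4) and 4.1 therefore bound the regret by

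$$
(1+\varepsilon)\frac{a_*^2(\beta_p\zeta+2\varepsilon)^2}{2H}\,\Omega^{-2p}+O(N^{-c}).
$$

Lemma 4.6(1) gives

$$
\mathbb E\,\Omega^{-2p}\le(1+o(1))\big((\sigma_B^2+\varepsilon)/\log N\big)^p .
$$

Let $N\to\infty$, then $\rho\to0$, then $\varepsilon\to0$.

**Step IV: Upper bound in Theorem 4.8.** For finite $\tau_T$, take $g=r_p(\cdot\,;\hat\sigma,\tau_T)$, where $\hat\sigma=\|z^T\|/\sqrt n$ is computed with the given thresholds.

For $\tau_T=\infty$, take $g=|x|^p\chi(x/N^{c'})$ with $c'>0$ small. This function has cusp coefficient one, with a uniform Lipschitz bound, and $\|g\|_\infty=O(N^{pc'})$. The second moment bound shows that the truncation changes $\int|x|^pdP_{x_o}$ by $O(N^{-(2-p)c'})$.

In both cases let $\hat L$ be $\int g_\Omega\tilde f$, projected onto a sufficiently large fixed interval $[0,C]$. On the events of Step III, Lemmas 3.3(2), 4.1 and 4.6 give

$$
|\hat L-L(\boldsymbol\tau)|\le(a+\varepsilon)(\beta_p\zeta+2\varepsilon)\,\Omega^{-p}.
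$$

Take expectations and limits as in Step III. ∎

## 6 Conclusions

In the noisy Gaussian setting studied here, the structure behind parameterless AMP extends to $\ell_p$ loss for $0<p<2$, but its polynomial accuracy does not. The local minimax regret is given by (2). Its constant involves the Bayes-optimal error, even though the algorithm being tuned uses only soft thresholding.

Several questions remain. We have not treated noiseless measurements, a growing number of iterations, the exceptional ratios $\delta\notin\mathcal D$, or the LASSO penalty. We also do not know whether a polynomial-time rule can attain the constant in regimes where no efficient Bayes-optimal estimator is known.
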